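# A Direct Proof of the Mistake Bound for Online Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transfer learning; Online learning; Mistake bound

**Abstract**

In this paper, we give a simpler proof of the main mistake bound for Online Transfer Learning, $M\le 4\min\{\Sigma_{\mathbf v},\Sigma_{\mathbf w}\}+8\ln 2$, due to Zhao, Hoi, Wang and Li. The known proof establishes a square-loss regret bound through exp-concavity and Jensen's inequality, and then converts loss into mistakes. We count mistakes directly. The argument takes a few lines, keeps both constants, and uses no analytic fact beyond $e^x\ge 1+x$. As a by-product, we determine all learning rates for which a bound of this form holds, and show that the additive constant cannot be lowered.

## 1. Introduction

Online Transfer Learning (OTL) uses a classifier trained on a source domain to help label a stream of examples from a target domain [8,9]. Its basic algorithm, HomOTL-I, takes a weighted vote of the source classifier and a classifier learnt online. The main guarantee, Theorem 1 of Zhao, Hoi, Wang and Li [9], bounds the mistakes of the vote by four times the square loss of the better classifier, plus $8\ln 2$. The same estimate underlies their analysis of concept drift. This theorem is our subject; we do not treat their separate bounds for HomOTL-II and HetOTL.

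The simplest earlier proof we know combines the textbook regret analysis [1,4] with the last step of [9]. It has four steps: (i) show by a second-derivative test that $e^{-x^2/2}$ is concave on $[0,1]$; (ii) apply Jensen's inequality in every round; (iii) telescope to bound the square loss of the ensemble; and (iv) charge a loss of at least $1/4$ to each mistake.

That proof is already short, but it controls the ensemble's loss at every possible score, while a mistake depends only on the sign of the vote. The key idea of this paper is to expand each classifier's loss around the decision threshold. A mistake is then a linear condition, and one multiplication of polynomials bounds the weight update by a matching linear function. Concavity, Jensen's inequality, the loss of the ensemble and the regret bound all drop out. The one inequality that remains is strictly weaker than concavity as a condition on the learning rate, and we show that it is necessary for the mistake bound.

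Section 2 discusses earlier work. Section 3 states the theorem and gives the whole proof. Section 4, on which that proof does not depend, treats other learning rates, and Section 5 concludes.

## 2. Related work

Two lines of research bear on this paper: *online transfer learning* and *prediction with expert advice*.

OTL was introduced by Zhao and Hoi [8] and developed in [9]. The regret bound used there [9, Proposition 1] is the two-expert case of the guarantee for the weighted average algorithm of Kivinen and Warmuth [4]; see also [1, Section 3.3].

Our tools come from the literature on expert advice. Charging each mistake against the total weight, through a linear bound on the update factor, goes back to the Weighted Majority analysis of Littlestone and Warmuth [6]. A non-increasing sum of exponentials is the potential of Vovk's Aggregating Algorithm [7], as presented in [3, Theorem 1]. That algorithm predicts by a different, nonlinear rule, with which the additive constant would be $2\ln 2$.

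Our scalar inequality is a weakened form of $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, used by Cesa-Bianchi, Mansour and Stoltz [2, Lemma 1]. The closest argument in form is that of Koolen and van Erven [5, Lemma 1], who apply this inequality to instantaneous regrets to control the potential of their Squint algorithm.

We claim none of these devices as new. What we add is the observation that, on a mistake, the square-loss update of HomOTL-I already has this form in the *margins*, with enough slack for $e^x\ge1+x$ to suffice. We are not aware of an earlier proof of the mistake bound along these lines, nor of the converse in Section 4. No cited result is used in our proofs.

## 3. Online Transfer Learning on homogeneous domains

We first recall the algorithm and then prove its mistake bound.

### 3.1. Problem formulation

The learner is given a source classifier $\mathbf v\in\mathbb R^m$ and receives examples $(\mathbf x_t,y_t)\in\mathbb R^m\times\{-1,+1\}$ for $t=1,\dots,T$. It also maintains a target classifier $\mathbf w_t$. With $\Pi(z)=\max(0,\min(1,\frac{z+1}{2}))$, the two classifiers have scores and losses

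$$p_{1,t}=\Pi(\mathbf v^\top\mathbf x_t),\qquad p_{2,t}=\Pi(\mathbf w_t^\top\mathbf x_t),\qquad \ell^*_{i,t}=\big(p_{i,t}-\Pi(y_t)\big)^2 .$$

The prediction and the weight update, for a learning rate $\eta>0$, are

$$\hat y_t=\operatorname{sign}\Big(\alpha_{1,t}p_{1,t}+\alpha_{2,t}p_{2,t}-\frac12\Big),\tag{1}$$

$$\alpha_{i,t+1}=\frac{\alpha_{i,t}e^{-\eta\ell^*_{i,t}}}{\alpha_{1,t}e^{-\eta\ell^*_{1,t}}+\alpha_{2,t}e^{-\eta\ell^*_{2,t}}},\qquad i=1,2.\tag{2}$$

Ties in (1) may be broken arbitrarily or counted as mistakes. Algorithm 1 lists the steps.

> **Algorithm 1** HomOTL-I [9].
>
> **Input:** $\mathbf v$, $C>0$ and $\eta>0$. Set $\mathbf w_1=\mathbf 0$ and $\alpha_{1,1}=\alpha_{2,1}=\frac12$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $\mathbf x_t$, predict by (1), and receive $y_t$.
> 2. Update the weights by (2).
> 3. Let $\ell_t=[1-y_t\mathbf w_t^\top\mathbf x_t]_+$. If $\ell_t>0$, set $\mathbf w_{t+1}=\mathbf w_t+\min\{C,\ell_t/\|\mathbf x_t\|^2\}\,y_t\mathbf x_t$. Otherwise set $\mathbf w_{t+1}=\mathbf w_t$.

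We write $M$ for the number of mistakes and $\Sigma_i=\sum_t\ell^*_{i,t}$. Thus $\Sigma_1$ and $\Sigma_2$ are the quantities $\Sigma_{\mathbf v}$ and $\Sigma_{\mathbf w}$ of [9], where the learning rate is $\eta=1/2$.

### 3.2. Theoretical analysis

**Theorem 1** ([9, Theorem 1]). *On every sequence of examples, HomOTL-I with $\eta=1/2$ satisfies*

$$M\le 4\min\{\Sigma_1,\Sigma_2\}+8\ln 2 .\tag{3}$$

**Proof.** Regard $M$ and $\Sigma_i$ as running totals, and put $u_i=e^{(M-4\Sigma_i)/8}$. Then (3) says that $u_1,u_2\le2$. Both start at $1$, so it suffices to show that $u_1+u_2$ never increases. A round without a mistake increases neither term.

Suppose round $t$ is a mistake, and let $r_i=y_t(p_{i,t}-\frac12)\in[-\frac12,\frac12]$ be the margins. By (2), the weights entering the round are proportional to $u_1,u_2$, so (1) gives $u_1r_1+u_2r_2\le0$. The round adds $1$ to $M$ and $(\frac12-r_i)^2$ to $\Sigma_i$, so it multiplies $u_i$ by $e^{(r_i-r_i^2)/2}$. This factor is at most $1+r_i/2$, because $e^x\ge1+x$ gives, for $|r|\le\frac12$,

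$$\Big(1+\frac r2\Big)e^{(r^2-r)/2}\ \ge\ \Big(1+\frac r2\Big)\Big(1+\frac{r^2-r}{2}\Big)\ =\ 1+\frac{r^2(1+r)}{4}\ \ge\ 1 .\tag{4}$$

Hence $u_1+u_2$ grows by at most $(u_1r_1+u_2r_2)/2\le0$. □

**Remark.** To see where the saving comes from, note that concavity places $e^{-x^2/2}$ below its tangent at every $q\in[0,1]$, whereas (4) concerns only $q=\frac12$. The same multiplication at a general $q$ yields $1+\frac12(q-x)^2(1-q^2-qx)$, which can be less than $1$. So this calculation would not establish concavity. It succeeds because we work only at the threshold.

**Remark.** The proof never uses how the scores in $[0,1]$ are produced. It therefore covers kernel classifiers, and each period after the first of the concept-drift algorithm in [9]. With $N$ classifiers and uniform initial weights, the same lines give $M\le4\min_i\Sigma_i+8\ln N$.

## 4. Extension to other learning rates

In this section, we show that the scalar inequality behind Theorem 1 is exactly what such a bound requires. For any $\eta>0$, put

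$$u_i=e^{\eta(M/4-\Sigma_i)},\qquad \varphi(r)=e^{\eta(r-r^2)} .$$

The weights are again proportional to $u_1,u_2$, and a mistake multiplies $u_i$ by $\varphi(r_i)$. The counterpart of (4) is

$$\varphi(r)\le1+\eta r\qquad\text{for all }|r|\le\tfrac12 .\tag{5}$$

**Proposition 1.** *The equation $e^{-3\eta/4}=1-\eta/2$ has a unique positive root $\eta^*\approx1.166$. Inequality (5) holds if $\eta\le\eta^*$, and fails at $r=-\frac12$ if $\eta>\eta^*$.*

For the converse, call a pair $(u_1,u_2)$ *reachable* if some finite run of Algorithm 1 ends with these values and with a target classifier linearly independent of $\mathbf v$.

**Proposition 2.** *Let $m\ge3$ and $\mathbf v\ne\mathbf 0$.*

*(i) If $(u_1,u_2)$ is reachable, $|r_1|,|r_2|\le\frac12$ and $u_1r_1+u_2r_2<0$, then $(u_1\varphi(r_1),u_2\varphi(r_2))$ is reachable.*

*(ii) If a pair is reachable, so is every positive pair with a strictly smaller sum.*

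*(iii) Every positive pair with sum less than $2$ is reachable.*

Both propositions are proved in Appendix A. Together they give the following result.

**Theorem 2.** *If $0<\eta\le\eta^*$, then on every sequence of examples HomOTL-I satisfies*

$$M\le4\min\{\Sigma_1,\Sigma_2\}+\frac{4\ln2}{\eta}.\tag{6}$$

*If $m\ge3$ and $\mathbf v\neq\mathbf 0$, the additive constant in (6) cannot be lowered, and for $\eta>\eta^*$ no finite additive constant is valid.*

**Proof.** We have $M-4\min\{\Sigma_1,\Sigma_2\}=\frac4\eta\ln\max\{u_1,u_2\}$. For $\eta\le\eta^*$, the proof of Theorem 1 with (5) in place of (4) gives $u_1+u_2\le2$, and hence (6). The constant is optimal because $(2-2\varepsilon,\varepsilon)$ is reachable for every $\varepsilon\in(0,1)$.

Now let $\eta>\eta^*$, so that $c=\varphi(-\frac12)-1+\frac\eta2>0$. For small $\varepsilon>0$, take a pair proportional to $(\varepsilon,1)$ and the margins $r_1=-\frac12$, $r_2=\frac\varepsilon2-\varepsilon^2$. Then $\varepsilon r_1+r_2<0$, and

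$$\varepsilon\varphi(r_1)+\varphi(r_2)=1+\varepsilon+c\varepsilon+O(\varepsilon^2).$$

Fix $\varepsilon$ so small that this step multiplies the sum of the pair by some $\lambda>1$. Let $S\ge2$ be the supremum of the sums of reachable pairs. By Proposition 2(ii), every positive multiple of $(\varepsilon,1)$ with sum below $S$ is reachable. Proposition 2(i) then gives $S\ge\lambda S$. Thus $S=\infty$, and $\max\{u_1,u_2\}$ is unbounded. □

**Remark.** The function $e^{-\eta x^2}$ is concave on $[0,1]$ only for $\eta\le\frac12$, so the earlier proof stops there. The direct argument works for every learning rate at which the bound is true. For example, $\eta=1$ gives $M\le4\min\{\Sigma_1,\Sigma_2\}+4\ln2$.

## 5. Conclusion

We proved the mistake bound of HomOTL-I, with its original constants, from one monotone sum and the inequality $e^x\ge1+x$. No regret bound is needed. The scalar inequality used in the proof also characterizes the admissible learning rates, and the additive constant it yields is the best possible for this algorithm.

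## Appendix A

### A.1. Proof of Proposition 1

**Proof.** At $r=-\frac12$, inequality (5) reads $f(\eta)\le0$, where $f(\eta)=e^{-3\eta/4}-1+\eta/2$. The function $f$ is strictly convex, with $f(0)=0$, $f'(0)<0$ and $f(2)>0$. So it has a unique positive root $\eta^*<2$, and for $\eta>0$ we have $f(\eta)\le0$ exactly when $\eta\le\eta^*$.

Let $\eta\le\eta^*$, and put $h(r)=\ln(1+\eta r)-\eta(r-r^2)$ for $|r|\le\frac12$. Then

$$h'(r)=\frac{\eta r\,(2-\eta+2\eta r)}{1+\eta r}.$$

This is positive for $r>0$. On $[-\frac12,0)$ it changes sign at most once, and only from positive to negative. Therefore $h(r)\ge\min\{h(-\frac12),h(0)\}=0$, which is (5). □

### A.2. Proof of Proposition 2

**Proof.** (i) Let $\mathbf w$ be the current target classifier. By independence, the plane spanned by $\mathbf v$ and $\mathbf w$ contains a vector $\mathbf x$ with $\mathbf v^\top\mathbf x=2r_1$ and $\mathbf w^\top\mathbf x=2r_2$. Let $\mathbf n$ be a unit vector orthogonal to this plane, and present the example $(\mathbf x+\mathbf n,+1)$. The margins are $r_1,r_2$ and the vote is strictly negative. So the round is a mistake and multiplies $u_i$ by $\varphi(r_i)$. The target classifier either stays unchanged or gains a nonzero component along $\mathbf n$. In both cases it remains independent of $\mathbf v$.

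(ii) Let $(u_1,u_2)$ be reachable, and let $(u_1+d_1,u_2+d_2)$ be a positive pair with $d_1+d_2<0$. Put $u_i^{(k)}=u_i+kd_i/K$ for $k=0,\dots,K$. These numbers have a positive lower bound independent of $k$ and $K$. Since $\varphi(0)=1$ and $\varphi'(0)=\eta$, there is a smooth local inverse with $\varphi^{-1}(1+s)=s/\eta+O(s^2)$. For large $K$ and $0\le k<K$, define $r_i^{(k)}=\varphi^{-1}\big(u_i^{(k+1)}/u_i^{(k)}\big)$. Uniformly in $k$, we have $r_i^{(k)}=O(1/K)$ and

$$u_1^{(k)}r_1^{(k)}+u_2^{(k)}r_2^{(k)}=\frac{d_1+d_2}{\eta K}+O(K^{-2}).$$

For large $K$ this is negative, so part (i) applies to each of the $K$ steps.

(iii) Let $0<\delta\le\frac12$, and let $\mathbf n$ be a unit vector orthogonal to $\mathbf v$. Take $\mathbf x_1=-2\delta\mathbf v/\|\mathbf v\|^2+\mathbf n$ and $y_1=+1$. Since $\mathbf w_1=\mathbf 0$, the margins are $-\delta$ and $0$, so the round is a mistake. The new classifier $\mathbf w_2$ is a positive multiple of $\mathbf x_1$, hence independent of $\mathbf v$. Thus $(\varphi(-\delta),1)$ is reachable. Its sum tends to $2$ as $\delta\to0$, and part (ii) completes the proof. □

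## References

[1] Nicolò Cesa-Bianchi, Gábor Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[2] Nicolò Cesa-Bianchi, Yishay Mansour, Gilles Stoltz, Improved second-order bounds for prediction with expert advice, Mach. Learn. 66 (2007) 321–352, arXiv:math/0602629.

[3] Alexey Chernov, Yuri Kalnishkan, Fedor Zhdanov, Vladimir Vovk, Supermartingales in prediction with expert advice, Theor. Comput. Sci. 411 (2010) 2647–2669, arXiv:1003.2218.

[4] Jyrki Kivinen, Manfred K. Warmuth, Averaging expert predictions, in: EuroCOLT, 1999, pp. 153–167.

[5] Wouter M. Koolen, Tim van Erven, Second-order quantile methods for experts and combinatorial games, in: COLT, 2015, arXiv:1502.08009.

[6] Nick Littlestone, Manfred K. Warmuth, The weighted majority algorithm, Inf. Comput. 108 (2) (1994) 212–261.

[7] Vladimir Vovk, Aggregating strategies, in: COLT, 1990, pp. 371–383.

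[8] Peilin Zhao, Steven C.H. Hoi, OTL: a framework of online transfer learning, in: ICML, 2010, pp. 1231–1238.

[9] Peilin Zhao, Steven C.H. Hoi, Jialei Wang, Bin Li, Online Transfer Learning, Artif. Intell. 216 (2014) 76–102.
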